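# Convergence criteria for Weak Greedy Algorithms with multilinear, ridge and localized dictionaries

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study how the conditions for convergence of the Weak Greedy Algorithm (WGA) depend on the dictionary. Throughout, $H$ is a real Hilbert space, and a dictionary $\mathcal D$ is a set of unit vectors whose span is dense in $H$. Put
$$\rho(f):=\sup_{g\in\mathcal D}|\langle f,g\rangle| .$$
For a weakness sequence $\tau=\{t_n\}_{n=1}^\infty\subset[0,1]$, Temlyakov [T1] introduced the following algorithm.

**Weak Greedy Algorithm.** Start from $f_0:=f$. At step $n\ge1$:

1) choose $\varphi_n\in\mathcal D$ with $|\langle f_{n-1},\varphi_n\rangle|\ge t_n\rho(f_{n-1})$;

2) put $f_n:=f_{n-1}-\langle f_{n-1},\varphi_n\rangle\varphi_n$.

We say that WGA *converges for* $\mathcal D$ if $\|f_n\|\to0$ for each $f\in H$ and each realization $\{\varphi_n\}$. Livshitz and Temlyakov [LT] proved the following theorem, whose sufficiency part is from [T1].

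**Theorem A.** *Let $\tau$ be nonincreasing. Then WGA converges for all dictionaries in all Hilbert spaces if and only if*
$$\sum_{n=1}^\infty \frac{t_n}{n}=\infty. \tag{1.1}$$

They also found a criterion for a class of regular sparse sequences. Temlyakov [T2] then gave a criterion for arbitrary $\tau$. Novikov [N] recently showed that it is equivalent to an explicit condition, which was known to be sufficient from the journal version of [LT].

**Theorem B.** *Let $\tau$ be arbitrary. Then WGA converges for all dictionaries in all Hilbert spaces if and only if*
$$\sum_{j=0}^\infty\Big(2^{-j}\sum_{n=2^j}^{2^{j+1}-1}t_n^2\Big)^{1/2}=\infty. \tag{1.2}$$

An extension to projections onto convex sets is given in [BK].

The necessity parts of these theorems say only that *some* dictionary is bad. For a given dictionary the answer may be different: for a class of structured dictionaries the criterion is $\sum t_n^2=\infty$ (see [GN]). Spivak and Temlyakov [ST, Problem 1] ask for criteria for individual dictionaries, with $f$ in the closed convex hull $A_1(\mathcal D)$ of $\pm\mathcal D$. We strengthen both parts of Theorem A in this direction.

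We say that WGA *diverges strongly for* $\mathcal D$ if for each $\epsilon>0$ there is a unit vector $f^*$ such that every $f\in H$ has a realization with
$$\|f_n\|\ge 1-\epsilon-\|f-f^*\|,\qquad n=0,1,\dots .$$
The elements having a divergent realization then fill a ball. By density and homogeneity, they include an element of $A_1(\mathcal D)$.

Let $k\ge2$. Denote by $\Pi_k$ the *multilinear dictionary* of all unit vectors $v_1(x_1)\cdots v_k(x_k)$ in $L_2([0,1]^k)$. Denote by $\mathcal R_k$ the *ridge dictionary* of all unit vectors $v(\omega\cdot x)$, $\omega\in S^{k-1}$, in $L_2(B^k)$, where $B^k$ is the Euclidean unit ball. These are the dictionaries of the Schmidt expansion and of projection pursuit; see [T3] for background and open problems. In Section 2 we show that each of them alone requires the full condition of Theorem B.

**Theorem 1.** *Let $\mathcal D$ be $\Pi_k$ or $\mathcal R_k$, $k\ge2$, and let $\tau$ be arbitrary. Then WGA converges for $\mathcal D$ if and only if (1.2) holds. If (1.2) fails, WGA diverges strongly for $\mathcal D$.*

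For localized dictionaries, in contrast, (1.1) can be weakened considerably. A *growth function* is a continuous nondecreasing function $V:[0,\infty)\to[1,\infty)$ with $V(2R)\le CV(R)$. We say that $\mathcal D$ has *growth at most* $V$ if there are a constant $K$ and self-adjoint operators $0\le W_R\le I$, $R\ge1$, with the following properties.

(I) For each $f\in H$ we have $\langle W_Rf,f\rangle\le KV(R)\rho(f)^2$, and $\langle W_Rf,f\rangle\to\|f\|^2$ as $R\to\infty$.

(II) For each $g\in\mathcal D$ and $R\ge1$ there is $w\in[0,1]$ such that $|\langle f,W_Rg-wg\rangle|\le K\rho(f)/R$ for all $f\in H$.

In the examples below, $W_R$ is a cutoff at distance $R$. Define numbers $R_n$, with $R_0=0$, by
$$\int_0^{R_n}V(R)\,dR=t_1+\dots+t_n .$$
The next theorem is proved in Section 3.

**Theorem 2.** *Let $\mathcal D$ have growth at most $V$, and let $\tau$ be nonincreasing. Then WGA converges for $\mathcal D$ provided that*
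$$\sum_{n=1}^\infty\frac{t_n^2}{V(R_n)}=\infty. \tag{1.3}$$

This condition is exact for the following two families.

*Graph dictionaries.* Let $\Gamma$ be an infinite connected graph, and let $|x|$ be the distance from a vertex $x$ to a fixed vertex $o$. Assume that $\#\{x:|x|\le R\}\asymp V(R)$ for a growth function $V$. The dictionary $\mathcal D_\Gamma$ consists of all unit vectors in $\ell_2(\Gamma)$ that vanish outside the two ends of some edge.

*Gabor dictionaries.* Let $k\ge1$. The dictionary $\mathcal G_k$ consists of all unit vectors in the real space $L_2(\mathbb R^k)$ of the form
$$Ae^{-|x-u|^2/2}\cos(\xi\cdot x+\theta),\qquad u\in\mathbb R^k,\quad \xi\in\mathbb R^k\setminus\{0\},\quad A,\theta\in\mathbb R .$$
These are the real time-frequency atoms of [MZ], restricted to one scale. Here we take $V(R)=(1+R)^{2k}$.

Section 4 contains the proof of our last result.

**Theorem 3.** *Let $\mathcal D$ be $\mathcal D_\Gamma$ or $\mathcal G_k$, with $V$ as above. Then $\mathcal D$ has growth at most $V$. For sequences $1>t_1\ge t_2\ge\dots\ge0$, WGA converges for $\mathcal D$ if and only if (1.3) holds, and otherwise it diverges strongly.*

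The assumption $t_1<1$ serves only to ensure that step 1) can be carried out. For $V(R)=(1+R)^d$, condition (1.3) becomes
$$\sum_{n=1}^\infty\frac{t_n^2}{(1+t_1+\dots+t_n)^{d/(d+1)}}=\infty. \tag{1.4}$$
At $d=0$ this is $\sum t_n^2=\infty$. Formally setting $d=\infty$ gives a known necessary condition for convergence for all dictionaries (see [GS] and [N, Lemma 2.2]). For nonincreasing $\tau$, that condition is equivalent to (1.1).

For example, let $t_n=(n+1)^{-\alpha}$ with $\alpha>0$. Then WGA diverges for $\Pi_k$ and $\mathcal R_k$. It converges for the graph $\mathbb Z^d$ exactly when $\alpha\le1/(d+2)$, and for $\mathcal G_1$ exactly when $\alpha\le1/4$.

Since the divergence is strong, the criteria of Theorems 1 and 3 do not change if only $f\in A_1(\mathcal D)$ are considered. Thus they solve Problem 1 of [ST] for WGA with these dictionaries, within the stated classes of sequences.

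Below, $C$ and $c$ denote positive constants that may change from line to line.

## 2. Proof of Theorem 1

Sufficiency is contained in Theorem B. For necessity we show that WGA can be made to follow certain curves on the unit sphere. The equalizer of [LT] produces a plane rotation by many small steps. Here the steps are instead chosen adaptively, so as to correct the accumulated error.

Call $\mathcal D$ *circular* if each $g\in\mathcal D$ lies in a two-dimensional subspace whose unit circle is contained in $\mathcal D$. Such a dictionary is symmetric. All dictionaries in Theorems 1 and 3 are circular. For a circular $\mathcal D$ and $\psi\in H$ put
$$\rho_\psi(h):=\sup\{|\langle h,g\rangle|:\ g\in\mathcal D,\ \langle\psi,g\rangle=0\}.$$

By a *curve* we mean a continuous, piecewise $C^1$ map $\gamma$ from an interval into the unit sphere of $H$. We say that it has *$\mathcal D$-speed at most* $v$ if, apart from the break points,
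$$|\langle h,\gamma'(s)\rangle|\le v(s)\rho_{\gamma(s)}(h)\qquad\text{for all }h\in H. \tag{2.1}$$
This implies $\|\gamma'(s)\|\le v(s)$.

**Lemma 2.1.** *Let $\mathcal D$ be circular, let $\gamma$ be a curve on $[\alpha,\beta]$ with $\mathcal D$-speed at most $v$, and put $\ell:=\int_\alpha^\beta v$. Let $f\in H$ and $t\in[0,1]$. If $t=1$, assume that the supremum $\rho(f)$ is attained. Then there is $\varphi\in\mathcal D$ such that $|\langle f,\varphi\rangle|\ge t\rho(f)$ and*
$$\|f-\langle f,\varphi\rangle\varphi-\gamma(\beta)\|^2\le\|f-\gamma(\alpha)\|^2+9\ell^2+9t^2\rho(\gamma(\beta))^2 .$$

*Proof.* If $f=0$, any $\varphi$ will do. Let $f\ne0$, and put
$$m:=\sup_{\alpha\le s\le\beta}\rho_{\gamma(s)}(f).$$
For $\varphi\in\mathcal D$ write $a:=\langle f,\varphi\rangle$ and $b:=\langle\gamma(\beta),\varphi\rangle$. Since $\|\gamma(\alpha)\|=\|\gamma(\beta)\|=1$, (2.1) gives
$$
\begin{aligned}
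\Delta&:=\|f-a\varphi-\gamma(\beta)\|^2-\|f-\gamma(\alpha)\|^2\\
&=-2\langle f,\gamma(\beta)-\gamma(\alpha)\rangle-a^2+2ab\le2m\ell-a^2+2ab.
\end{aligned}\tag{2.2}
$$

Suppose first that $m>2t\rho(f)$. Choose $s\in[\alpha,\beta]$ and $\varphi\in\mathcal D$ with $\varphi\perp\gamma(s)$ and $a\ge m/2$. Then $a\ge t\rho(f)$ and $|b|\le\|\gamma(\beta)-\gamma(s)\|\le\ell$. By (2.2),
$$\Delta\le6a\ell-a^2\le9\ell^2 .$$

Now suppose that $m\le2t\rho(f)$. Choose $g\in\mathcal D$ with $|\langle f,g\rangle|\ge\max(t,1/2)\rho(f)$, and a plane $E\ni g$ whose unit circle lies in $\mathcal D$. Write the orthogonal projection of $f$ onto $E$ as $px$, where $\|x\|=1$ and $p\ge\max(t,1/2)\rho(f)$. Take a unit vector $y\in E$ with $y\perp x$ and $\langle\gamma(\beta),y\rangle\le0$. Put
$$\eta:=t\rho(f)/p\le\min(1,2t),\qquad \varphi:=\eta x+(1-\eta^2)^{1/2}y\in\mathcal D .$$
Then $a=t\rho(f)\ge m/2$. Since $x\in\mathcal D$, we also have $b\le2t\rho(\gamma(\beta))$. By (2.2),
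$$\Delta\le4a\big(\ell+t\rho(\gamma(\beta))\big)-a^2\le4\big(\ell+t\rho(\gamma(\beta))\big)^2\le8\ell^2+8t^2\rho(\gamma(\beta))^2. \qquad\square$$

**Lemma 2.2.** *Let $\mathcal D$ be circular. Assume that either all $t_n<1$, or $\rho(f)$ is attained for every $f$. On $[0,\infty)$, let $v\ge0$ be continuous and let $r$ be nonincreasing with limit $0$. Let $\gamma$ be a curve on $[1,\infty)$ with $\mathcal D$-speed at most $v$ and with $\rho(\gamma(s))\le r(s)$. If there are $0=s_0\le s_1\le\dots$ such that*
$$\sum_{n=1}^\infty\Big[\Big(\int_{s_{n-1}}^{s_n}v\Big)^2+t_n^2r(s_n)^2\Big]<\infty, \tag{2.3}$$
*then WGA diverges strongly for $\mathcal D$.*

*Proof.* For $\sigma\ge1$ replace $s_n$ by $\sigma_n:=\max(s_n,\sigma)$. No term in (2.3) increases, and each term tends to $0$ as $\sigma\to\infty$. By dominated convergence we can fix $\sigma$ so that the new sum is at most $\epsilon^2/9$.

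Put $f^*:=\gamma(\sigma)$. Given $f$, choose $\varphi_n$ by applying Lemma 2.1 to $f_{n-1}$, $t_n$ and the possibly degenerate interval $[\sigma_{n-1},\sigma_n]$. Summing the estimates, we get
$$\|f_n-\gamma(\sigma_n)\|^2\le\|f-f^*\|^2+\epsilon^2 .$$
Since $\|\gamma(\sigma_n)\|=1$, the lemma follows. $\square$

**Lemma 2.3.** *Let $\mathcal D$ be circular, and let $\rho(f)$ be attained for every $f$. Suppose there are $q>1$, a constant $C$ and an orthonormal sequence $\{y_j\}_{j\ge0}$ such that each arc*
$$\gamma_j(\alpha):=y_j\cos\alpha+y_{j+1}\sin\alpha,\qquad 0\le\alpha\le\pi/2,$$
*has $\mathcal D$-speed at most $Cq^j$ and satisfies $\rho(\gamma_j(\alpha))\le Cq^{-j}$. If (1.2) fails, then WGA diverges strongly for $\mathcal D$.*

*Proof.* Reparametrize $\gamma_j$ linearly by $[q^j,q^{j+1}]$ and join the arcs. This gives a curve as in Lemma 2.2, with constant $v$ and $r(s)=C/(1+s)$.

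Our choice of $s_n$ is essentially that of [N, Lemma 3.1]. Let $I_j:=\{2^j,\dots,2^{j+1}-1\}$, and let $b_j$ be the $j$-th term of (1.2), so that $\sum b_j<\infty$. Put $s_0:=0$ and
$$s_n-s_{n-1}:=2^{-j}(2^{j+1}b_{j+1})^{1/2},\qquad n\in I_j .$$
Then $\sum_{n\in I_j}(s_n-s_{n-1})^2=2b_{j+1}$. For $j\ge1$ and $n\in I_j$ we have $s_n^2\ge2^jb_j$, and therefore
$$\sum_{n\in I_j}\frac{t_n^2}{(1+s_n)^2}\le\frac{2^jb_j^2}{1+2^jb_j}\le b_j .$$
Thus (2.3) holds. $\square$

It remains to check the hypotheses of Lemma 2.3 for the two dictionaries.

**The dictionary $\Pi_k$.** The form $\langle f,v_1\otimes\dots\otimes v_k\rangle$ is jointly weakly continuous on the product of the unit balls. This is clear when $f$ is a finite sum of products, and follows for all $f$ by uniform approximation. Hence $\rho(f)$ is attained.

Take an orthonormal sequence $\{u_i\}_{i\ge1}$ in $L_2[0,1]$, and put
$$E_i:=u_i\otimes\dots\otimes u_i,\qquad y_j:=2^{-j/2}\sum_{i\in I_j}E_i .$$
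As in [LT], the number of equal coordinates doubles at each stage.

Fix $j$ and $\alpha$, and write $\gamma:=\gamma_j(\alpha)=\sum x_iE_i$. Then $0\le x_i\le2^{-j/2}$. For unit vectors $v_1,\dots,v_k$,
$$|\langle\gamma,v_1\otimes\dots\otimes v_k\rangle|\le2^{-j/2}\sum_i|\langle u_i,v_1\rangle\langle u_i,v_2\rangle|\le2^{-j/2}.$$
So $\rho(\gamma)\le2^{-j/2}$.

For $i\ne l$ consider the products
$$\bigotimes_{\nu=1}^k\big(x_i^{1/k}u_l+\varepsilon_\nu x_l^{1/k}u_i\big),\qquad\varepsilon_\nu=\pm1,\quad\varepsilon_1\cdots\varepsilon_k=-1 .$$
Each has norm at most $2^{(k-j)/2}$, and its inner product with $\gamma$ is $x_ix_l-x_lx_i=0$. Over the admissible signs, the product of any nonempty proper subfamily of the $\varepsilon_\nu$ has mean zero. Hence the mean of the displayed functions is $z_{i,l}:=x_iE_l-x_lE_i$, and
$$|\langle h,z_{i,l}\rangle|\le2^{(k-j)/2}\rho_\gamma(h).$$
Comparing coefficients, we find
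$$\gamma_j'(\alpha)=2^{-1/2}\sum_{i\in I_j}(z_{i,2i}+z_{i,2i+1}).$$
The $\mathcal D$-speed of $\gamma_j$ is therefore at most $2^{(k+1+j)/2}$. Lemma 2.3 applies with $q=\sqrt2$.

**The dictionary $\mathcal R_k$.** Let $P_\omega$ be the orthogonal projection onto the ridge functions with direction $\omega$. Then $\rho(f)=\sup_\omega\|P_\omega f\|$. This supremum is attained, because the compact group of rotations acts strongly continuously on $L_2(B^k)$.

We use the following known facts (see [P]). Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $L_2(B^k)$ to all polynomials of smaller degree. Its dimension is $N_n=\binom{n+k-1}{k-1}$. Let $u_{n,\omega}$ be the Gegenbauer polynomial $C_n^{k/2}(\omega\cdot x)$, normalized in $L_2(B^k)$. Then $u_{n,\omega}\in\mathcal P_n$, the system $\{u_{n,\omega}\}_{n\ge0}$ is an orthonormal basis of the range of $P_\omega$, and
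$$\int_{S^{k-1}}\langle p,u_{n,\omega}\rangle u_{n,\omega}\,d\omega=N_n^{-1}p,\qquad p\in\mathcal P_n. \tag{2.4}$$
Here $d\omega$ is the invariant probability measure; the value of the constant in (2.4) is determined by taking traces.

For even $n$, orthogonalizing $|x|^n$ against polynomials of smaller degree gives a radial unit vector $e_n\in\mathcal P_n$. The number $\lambda_n:=\langle e_n,u_{n,\omega}\rangle$ does not depend on $\omega$, and we choose the sign of $e_n$ so that $\lambda_n\ge0$. By (2.4),
$$\lambda_n=N_n^{-1/2},\qquad\int u_{n,\omega}\,d\omega=\lambda_ne_n .$$

Put $y_j:=e_{2^{j+1}}$, and write $n=2^{j+1}$. Then
$$P_\omega\gamma_j(\alpha)=\lambda_nu_{n,\omega}\cos\alpha+\lambda_{2n}u_{2n,\omega}\sin\alpha,$$
so $\rho(\gamma_j(\alpha))\le\lambda_n$. The ridge function
$$-\lambda_n^{-1}u_{n,\omega}\sin\alpha+\lambda_{2n}^{-1}u_{2n,\omega}\cos\alpha$$
is orthogonal to $\gamma_j(\alpha)$ and has norm at most $\lambda_{2n}^{-1}$. Its mean over $\omega$ is $\gamma_j'(\alpha)$. Hence the $\mathcal D$-speed of $\gamma_j$ is at most $\lambda_{2n}^{-1}$. Since $\lambda_n\asymp n^{-(k-1)/2}$, Lemma 2.3 applies with $q=2^{(k-1)/2}$. This completes the proof of Theorem 1.

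## 3. Proof of Theorem 2

We bound the rate at which the residual can leave the region selected by $W_R$. The argument is modelled on the usual commutator proof of a propagation bound.

Suppose that some realization satisfies $\|f_n\|^2\ge\delta>0$ for all $n$. Put
$$a_n:=\langle f_{n-1},\varphi_n\rangle,\qquad M_n:=\sum_{j=1}^n|a_j|\rho(f_{j-1}),\qquad M_0:=0 .$$
Since $\|f_n\|^2=\|f_{n-1}\|^2-a_n^2$, we have $\sum a_n^2\le\|f\|^2$.

Fix $R\ge1$, let $Q_R:=I-W_R$, and let $w$ be the number given by (II) for $g=\varphi_n$. Note that
$$\langle\varphi_n,f_n+f_{n-1}\rangle=a_n,\qquad\rho(f_n+f_{n-1})\le2\rho(f_{n-1})+|a_n|\le3\rho(f_{n-1}).$$
Consequently,
$$
\begin{aligned}
\langle Q_Rf_n,f_n\rangle-\langle Q_Rf_{n-1},f_{n-1}\rangle
&=-a_n\langle Q_R\varphi_n,f_n+f_{n-1}\rangle\\
&=-(1-w)a_n^2+a_n\langle W_R\varphi_n-w\varphi_n,f_n+f_{n-1}\rangle\\
&\le3K|a_n|\rho(f_{n-1})/R .
\end{aligned}
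$$
Summing, we obtain for all $n$ and all $R\ge1$
$$\langle Q_Rf_n,f_n\rangle\le\langle Q_Rf,f\rangle+3KM_n/R. \tag{3.1}$$

By (I) there is $R^*\ge1$ such that $\langle Q_Rf,f\rangle\le\delta/4$ for $R\ge R^*$. Take $R=R^*+12KM_n/\delta$. Then (3.1) and (I) give
$$\delta/2\le\langle W_Rf_n,f_n\rangle\le KV(R)\rho(f_n)^2 .$$
Since $V$ is a growth function, $V(R)\le CV(M_n)$ with $C$ independent of $n$. Thus there is a fixed $c\in(0,1]$ such that
$$\rho(f_n)^2\ge c/V(M_n),\qquad n\ge0. \tag{3.2}$$

The greedy step gives $M_n-M_{n-1}\ge t_n\rho(f_{n-1})^2$. By (3.2) and the monotonicity of $V$, it follows that $\int_{M_{n-1}}^{M_n}V\ge ct_n$. Therefore
$$\int_0^{M_n}V\ge c\int_0^{R_n}V\ge\int_0^{cR_n}V,$$
so $M_n\ge cR_n$.

The greedy step also gives $a_n^2\ge t_n(M_n-M_{n-1})$. We sum by parts and use the monotonicity of $\tau$:
$$
\begin{aligned}
\|f\|^2&\ge\sum_{n=1}^Nt_n(M_n-M_{n-1})=\sum_{n=1}^{N-1}(t_n-t_{n+1})M_n+t_NM_N\\
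&\ge c\sum_{n=1}^Nt_n(R_n-R_{n-1})\ge c\sum_{n=1}^N\frac{t_n^2}{V(R_n)} .
\end{aligned}
$$
The last inequality holds because $t_n=\int_{R_{n-1}}^{R_n}V\le V(R_n)(R_n-R_{n-1})$. Letting $N\to\infty$ contradicts (1.3). This proves Theorem 2.

## 4. Proof of Theorem 3

For each dictionary we verify (I) and (II), which gives sufficiency by Theorem 2. Necessity will follow from the next lemma. Its hypothesis (4.1) is an inequality of Poincaré type.

**Lemma 4.1.** *Let $\mathcal D$ be circular and let $V$ be an unbounded growth function. Let $\Lambda$ be a countable set with a function $|\cdot|:\Lambda\to[0,\infty)$ such that $\#\{\lambda:|\lambda|\le R\}\asymp V(R)$. Let $\{g_\lambda\}$ be a Riesz sequence in the complexification of $H$. Assume that, for all $R\ge1$, the vector*
$$\psi_R:=\sum_{\lambda\in\Lambda}e^{-|\lambda|/R}g_\lambda$$
*belongs to $H$ and satisfies $\rho(\psi_R)\le C$. Assume also that for each $R\ge1$ and $h\in H$ there is $w\in\mathbb R$ with*
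$$|\langle h-w\psi_R,g_\lambda\rangle|\le C(1+|\lambda|)\rho_{\psi_R}(h),\qquad\lambda\in\Lambda, \tag{4.1}$$
*where $C$ is independent of $R$, $h$ and $\lambda$. If all $t_n<1$ and (1.3) fails, then WGA diverges strongly for $\mathcal D$.*

*Proof.* Splitting $\Lambda$ into dyadic shells and using $V(2R)\le CV(R)$, we get
$$\sum_\lambda(1+|\lambda|/R)^2e^{-|\lambda|/R}\le CV(R),\qquad R\ge1. \tag{4.2}$$
Since $V$ grows at most polynomially, $R\mapsto\psi_R$ is of class $C^1$. By (4.2) and the Riesz property,
$$\|\psi_R\|^2\asymp V(R),\qquad\|\psi_R'\|^2\le CV(R)/R^2 .$$

Put $\gamma(R):=\psi_R/\|\psi_R\|$. Then $\rho(\gamma(R))\le CV(R)^{-1/2}$, and
$$\gamma'(R)=\frac{\psi_R'-\kappa\psi_R}{\|\psi_R\|},\qquad\kappa:=\frac{\langle\psi_R',\psi_R\rangle}{\|\psi_R\|^2},\qquad|\kappa|\le C/R .$$
Thus $\gamma'(R)=\sum\beta_\lambda g_\lambda$, where
$$|\beta_\lambda|\le CR^{-1}V(R)^{-1/2}(1+|\lambda|/R)e^{-|\lambda|/R}.$$
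Since $\gamma'(R)\perp\psi_R$, relations (4.1) and (4.2) give
$$|\langle h,\gamma'(R)\rangle|=|\langle h-w\psi_R,\gamma'(R)\rangle|\le C\rho_{\psi_R}(h)\sum_\lambda(1+|\lambda|)|\beta_\lambda|\le CV(R)^{1/2}\rho_{\gamma(R)}(h).$$

We apply Lemma 2.2 with $v=CV^{1/2}$, $r=CV^{-1/2}$ and $s_n=R_n$. As $R_n\le R_{n-1}+1$, we have $V(R_n)\le CV(R_{n-1})$. Hence
$$\int_{R_{n-1}}^{R_n}V^{1/2}\le t_nV(R_{n-1})^{-1/2}\le Ct_nV(R_n)^{-1/2}.$$
So the series (2.3) is at most $C\sum t_n^2/V(R_n)<\infty$. $\square$

In what follows, $\chi(s):=\min\{1,\max(2-s,0)\}$.

**The dictionary $\mathcal D_\Gamma$.** Let $\{e_x\}$ be the standard basis of $\ell_2(\Gamma)$. Clearly $\|f\|_\infty\le\rho(f)\le\sqrt2\|f\|_\infty$. Let $W_R$ be multiplication by $\chi(|x|/R)$. Property (I) follows from the bound on the number of vertices with $|x|\le2R$. If $g$ is supported on an edge $\{x,y\}$, take $w=\chi(|x|/R)$. Then $W_Rg-wg$ is a multiple of $e_y$ of norm at most $1/R$, which gives (II).

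In Lemma 4.1 take $\Lambda=\Gamma$ and $g_x=e_x$. Write $\psi=\psi_R$ and $m=\rho_\psi(h)$. Then $\rho(\psi)\le\sqrt2$. For an edge $\{x,y\}$, the vector $\psi(y)e_x-\psi(x)e_y$ is orthogonal to $\psi$. Therefore
$$\Big|\frac{h(x)}{\psi(x)}-\frac{h(y)}{\psi(y)}\Big|\le\frac{\sqrt2\,m}{\min(\psi(x),\psi(y))}.$$
Along a shortest path from $o$ to $x$ we have $\psi\ge\psi(x)$. Summing along this path gives
$$|h(x)-h(o)\psi(x)|\le\sqrt2\,m|x| .$$
This is (4.1), so the theorem is proved for $\mathcal D_\Gamma$.

For the Gabor dictionary, the estimate along an edge is replaced by the following lemma.

**Lemma 4.2.** *Let $P$ and $Q$ be entire functions on $\mathbb C^k$ with $|Q(0)|\ge1/2$. Suppose that $|Q|\le K$ and $|\operatorname{Im}(P\overline Q)|\le m$ on the ball $|\zeta|\le3L$. Then, with $w:=\operatorname{Re}(P(0)/Q(0))$,*
$$|P(\zeta)-wQ(\zeta)|\le C(K)m,\qquad|\zeta|\le L .$$

*Proof.* By restricting to complex lines through $0$ and rescaling, we may assume $k=L=1$.

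By Montel's theorem, the holomorphic functions on $|\zeta|<3$ with $|Q|\le K$ and $|Q(0)|\ge1/2$ form a compact family. Each of them has a zero-free closed annulus inside $1<|\zeta|<2$. Hence there is $\delta=\delta(K)>0$ such that each of them satisfies $|Q|\ge\delta$ on some annulus $\big||\zeta|-r\big|\le\delta$ contained in $1<|\zeta|<2$.

On this annulus $|\operatorname{Im}(P/Q)|\le m\delta^{-2}$. The interior gradient estimate for harmonic functions and the Cauchy–Riemann equations give $|(P/Q)'|\le Cm$ on $|\zeta|=r$. Put $w_1:=\operatorname{Re}(P(r)/Q(r))$. Integrating along the circle, we get $|P-w_1Q|\le Cm$ there. By the maximum principle, the same bound holds inside the circle. Evaluating at $0$ gives $|w-w_1|\le Cm$, and the lemma follows. $\square$

**The dictionary $\mathcal G_k$.** For $z=(u,\xi)\in\mathbb R^{2k}$ put $z^*:=(u,-\xi)$ and
$$g_z(x):=\pi^{-k/4}e^{i\xi\cdot(x-u/2)}e^{-|x-u|^2/2},\qquad\tilde f(z):=\int f\,\overline{g_z}\,dx .$$
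Then $\overline{g_z}=g_{z^*}$. The dictionary $\mathcal G_k$ is the union of the unit circles of the planes $E_z:=\{\operatorname{Re}(ag_z):a\in\mathbb C\}$ with $\xi\ne0$.

We use three standard properties of this transform (see [G, Ch. 3], where the normalization is different). The first two are
$$\langle f,h\rangle=(2\pi)^{-k}\int\tilde f\,\overline{\tilde h}\,dz,\qquad|\langle g_z,g_y\rangle|=e^{-|z-y|^2/4}. \tag{4.3}$$
The third is that $e^{|z|^2/4}\tilde f(z)$ is an entire function of $u-i\xi$.

We first show that every unit vector $\varphi\in E_z$ satisfies
$$|\tilde\varphi(y)|\le C\big(e^{-|y-z|}+e^{-|y-z^*|}\big). \tag{4.4}$$
By translation we may assume $u=0$. Then $E_z$ is spanned by the orthogonal functions $(g_z+g_{z^*})/2$ and $(g_z-g_{z^*})/(2i)$, whose squared norms are $(1\pm e^{-|\xi|^2})/2$. It is enough to check (4.4) for these two functions after normalization.

This follows from (4.3), except for the second function when $|\xi|<1$. In that case use the formula
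$$\widetilde{g_{(0,\eta)}}(y)=\exp\big(i\eta\cdot u'/2-|u'|^2/4-|\xi'-\eta|^2/4\big),\qquad y=(u',\xi').$$
Its gradient in $\eta$ is bounded by $Ce^{-|y|}$ for $|\eta|\le1$. So the transform of the second function is bounded by $C|\xi|e^{-|y|}$, while its norm is at least $c|\xi|$. This proves (4.4).

For real $f$ it follows that
$$\sup_z|\tilde f(z)|\le\rho(f)\le C\sup_z|\tilde f(z)|. \tag{4.5}$$
The upper bound comes from (4.3) and (4.4). For the lower bound, test $f$ against $\operatorname{Re}(ag_z)$ with $|a|=1$, and use continuity when $\xi=0$.

Define $W_R$ by
$$\langle W_Rf,h\rangle:=(2\pi)^{-k}\operatorname{Re}\int\chi(|y|/R)\tilde f(y)\overline{\tilde h(y)}\,dy .$$
By (4.3) and (4.5), we have $0\le W_R\le I$, and (I) holds with $V(R)=(1+R)^{2k}$. For $g\in E_z$ take $w=\chi(|z|/R)$. Since $|z^*|=|z|$,
$$|\chi(|y|/R)-w|\le R^{-1}\min(|y-z|,|y-z^*|).$$
Together with (4.3)–(4.5), this gives (II).

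It remains to verify the hypotheses of Lemma 4.1. Take $\Lambda:=L\mathbb Z^{2k}$ with the Euclidean norm, where $L\ge1$ is so large that
$$\sum_{\lambda\in\Lambda\setminus\{0\}}e^{|\lambda|-|\lambda|^2/4}\le\frac12 .$$
By (4.3) and Schur's test, $\{g_\lambda\}$ is a Riesz sequence. The function $\psi=\psi_R$ is real, because $\Lambda$ is invariant under $\lambda\mapsto\lambda^*$. For $R\ge1$ we have $e^{-|y|/R}\le e^{|y-z|}e^{-|z|/R}$. Hence
$$|\tilde\psi(\lambda)|\ge\tfrac12e^{-|\lambda|/R}\quad(\lambda\in\Lambda),\qquad|\tilde\psi(z)|\le Ce^{-|z|/R}\quad(z\in\mathbb R^{2k}). \tag{4.6}$$
In particular, $\rho(\psi)\le C$.

Let $h\in H$ and $m:=\rho_\psi(h)$. The function $\operatorname{Re}(i\tilde\psi(z)g_z)\in E_z$ is orthogonal to $\psi$ and has norm at most $|\tilde\psi(z)|$. Taking its inner product with $h$, we obtain
$$\big|\operatorname{Im}\big(\tilde h(z)\overline{\tilde\psi(z)}\big)\big|\le m|\tilde\psi(z)|. \tag{4.7}$$
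By continuity this also holds when $\xi=0$.

Fix $\lambda=(u_\lambda,\xi_\lambda)\in\Lambda$, and use the variable $\zeta:=(u-u_\lambda)-i(\xi-\xi_\lambda)$. The real affine function $|z|^2-|z-\lambda|^2$ is the real part of a complex affine function $A(\zeta)$. Put $\Omega:=\exp((|z|^2-A(\zeta))/4)$. Then $|\Omega|=e^{|\zeta|^2/4}$, and
$$P:=\Omega\tilde h,\qquad Q:=e^{|\lambda|/R}\Omega\tilde\psi$$
are entire in $\zeta$. By (4.6) and (4.7), $|Q(0)|\ge1/2$, and on $|\zeta|\le3L$ we have $|Q|\le C$ and $|\operatorname{Im}(P\overline Q)|\le Cm$. These constants do not depend on $\lambda$ or $R$. Lemma 4.2 gives
$$|\tilde h(z)-w_\lambda\tilde\psi(z)|\le Cm\quad\text{for }|z-\lambda|\le L,\qquad w_\lambda:=\operatorname{Re}\frac{\tilde h(\lambda)}{\tilde\psi(\lambda)}. \tag{4.8}$$

If $\mu\in\Lambda$ and $|\mu-\lambda|=L$, then (4.8) at $z=\mu$ and (4.6) give
$$|w_\mu-w_\lambda|\le Cme^{|\mu|/R}.$$
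Any $\lambda\in\Lambda$ can be joined to $0$ by at most $C|\lambda|$ such lattice steps within the ball of radius $|\lambda|$. Hence $|w_\lambda-w_0|\le Cm|\lambda|e^{|\lambda|/R}$. Using (4.6) and (4.8) once more, we arrive at
$$|\tilde h(\lambda)-w_0\tilde\psi(\lambda)|\le Cm(1+|\lambda|).$$
This is (4.1). Theorem 3 is proved.

**Remark 4.1.** The necessity part of Theorem 3 does not use the monotonicity of $\tau$. The sufficiency part is false without it.

Indeed, take $v$ and $r$ from the proof of Lemma 4.1, and define $s_n$ by $\int_{s_{n-1}}^{s_n}v=1/n$. Then $s_n\to\infty$, so there are $n_1<n_2<\dots$ with $\sum_j r(s_{n_j})^2<\infty$. Put $t_{n_j}=1/2$, and $t_n=0$ for all other $n$. By Lemma 2.2, WGA diverges strongly. On the other hand, $V(R)\le C(1+\int_0^RV)$ gives $V(R_{n_j})\le Cj$, so (1.3) holds. We do not obtain a criterion for nonmonotone $\tau$ for the dictionaries of Theorem 3.

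## References

[BK] P.A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.

[G] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, Boston, 2001.

[GN] R. Gribonval and M. Nielsen, *Approximate weak greedy algorithms*, Adv. Comput. Math. **14** (2001), 361–378.

[GS] D. Gorbachev and A. Solodov, *New conditions for the convergence of a weak greedy algorithm*, Math. Notes **116** (2024), 566–570.

[LT] E.D. Livshitz and V.N. Temlyakov, *On convergence of weak greedy algorithms*, IMI Preprint 2000:13, University of South Carolina; journal version: Tr. Mat. Inst. Steklova **232** (2001), 236–247.

[MZ] S. Mallat and Z. Zhang, *Matching pursuits with time-frequency dictionaries*, IEEE Trans. Signal Process. **41** (1993), 3397–3415.

[N] M. Novikov, *A closed-form convergence criterion for the weak greedy algorithm*, arXiv:2606.14467.

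[P] P.P. Petrushev, *Approximation by ridge functions and neural networks*, SIAM J. Math. Anal. **30** (1998), 155–189.

[ST] A.S. Spivak and V.N. Temlyakov, *On weak greedy algorithms*, arXiv:2604.26064.

[T1] V.N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. **12** (2000), 213–227.

[T2] V.N. Temlyakov, *A criterion for convergence of weak greedy algorithms*, Adv. Comput. Math. **17** (2002), 269–280.

[T3] V.N. Temlyakov, *Nonlinear methods of approximation*, Found. Comput. Math. **3** (2003), 33–107.
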